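# Derangements versus desarrangements: undecidability in permutation classes with rational generating functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derangements are equinumerous with desarrangements, the permutations whose first ascent is even. We compare the two families inside *tame* classes, by which we mean subclasses of a geometric grid class inflated by blocks of bounded length. Tame classes are finitely based and well-quasi-ordered, and they have rational generating functions. Their desarrangements also have rational generating functions, computable from the grid and the basis. Our main result is that there is a single tame class in which it is undecidable whether two subclasses contain equally many derangements of every length. The same holds for equidistribution of fixed points, even when the two subclasses have the same distribution of descent sets. We also obtain a tame class whose derangements have a differentially transcendental generating function. In the other direction, for classes with a given bound on the number of peaks, it is decidable whether fixed points and pixed points are equidistributed.

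## 1. Introduction

Write $\mathfrak S_n$ for the set of permutations $\pi=\pi_1\pi_2\cdots\pi_n$ of $[n]=\{1,\dots,n\}$, and $|\pi|=n$ for the length. The *displacement* of the entry $\pi_i$ is $\pi_i-i$. An entry of displacement $0$ is a *fixed point*, $\operatorname{fix}(\pi)$ is the number of fixed points, and $\pi$ is a *derangement* if $\operatorname{fix}(\pi)=0$.

A position $i<n$ is a *descent* if $\pi_i>\pi_{i+1}$. All other positions, including $n$, are *ascents*. A *desarrangement* is a permutation that is empty or has its first ascent at an even position. Désarménien [11] proved that $\mathfrak S_n$ contains as many desarrangements as derangements. Foata and Han [14] observed that each permutation is, in exactly one way, an increasing sequence followed by a desarrangement. The entries of that increasing sequence are its *pixed points*, and their number is $\operatorname{pix}(\pi)$. For example, $\operatorname{pix}(25413)=2$. The statistics $\operatorname{fix}$ and $\operatorname{pix}$ are equidistributed over $\mathfrak S_n$.

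We write $\sigma\le\pi$ if some subsequence of $\pi$ is in the same relative order as $\sigma$; otherwise $\pi$ *avoids* $\sigma$. A *class* is a set of permutations closed downward under $\le$. Let $\mathfrak S(\Pi)$ be the class of permutations avoiding every pattern in $\Pi$, and let $\mathfrak S_n(\Pi)$ be its part of length $n$. Let $d_n(\Pi)$ and $\tilde d_n(\Pi)$ be the numbers of desarrangements and of derangements in $\mathfrak S_n(\Pi)$, respectively.

Bsila, Cox, Hugo, Styron and Zhuang [8] determined $d_n(\Pi)$ for every $\Pi\subseteq\mathfrak S_3$. They compared their formulas with those for $\tilde d_n(\Pi)$ in [18, 20], found ten sets of at most three patterns for which the two sequences agree, and conjectured that $\operatorname{fix}$ and $\operatorname{pix}$ are equidistributed for nine of them. Dong and Xu [12] proved the conjecture with generating functions, and Henke, Stephens and Zhuang [16] proved it bijectively. For patterns of length three, the two families thus have closely parallel theories.

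For longer patterns, derangements have resisted the general methods of the subject. Brignall, Huczynska and Vatter [7] noted that their method for algebraic generating functions does not apply to derangements. Albert, Bouvel and Féray [2] showed that having a fixed point is not a first-order property of the orders by position and by value. Even for separable derangements, which appear in Vatter's problem list [22], the recent study [13] gives a polynomial-time algorithm but no formula.

We show that the difficulty is intrinsic. We work with *tame* classes, defined in Section 2.1. They include all geometric grid classes, and their ordinary enumeration is mechanical. Our main result, Theorem 3.1, gives one tame class in which no algorithm can decide, for subclasses $\mathfrak S(\Pi)$ and $\mathfrak S(\Pi')$, whether
$$\tilde d_n(\Pi)=\tilde d_n(\Pi')\quad\text{for all }n.$$
This remains so when the two subclasses have the same distribution of descent sets, and hence of every statistic enumerated in [8]. The corresponding problem for $d_n$ is decidable. Table 1 summarizes our results.

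| Objects and classes | Generating function | Equality of two counting sequences | Reference |
|---|---|---|---|
| Desarrangements, tame classes | rational | decidable, given the grid | Theorem 2.2 |
| Derangements, boundedly many peaks | D-finite | decidable, given the bound | Theorem 2.3 |
| Derangements, tame classes | can be differentially transcendental | undecidable for one fixed grid | Theorems 3.1 and 3.2 |

*Table 1: Summary of results.*

The closest earlier undecidability result that we know is due to Garrabrant and Pak [15]. They showed that one cannot decide whether $|\mathfrak S_n(\Pi)|\equiv|\mathfrak S_n(\Pi')|\pmod 2$ for all $n$, when $\Pi$ and $\Pi'$ are arbitrary finite sets. In their work the forbidden patterns carry out a computation. In a tame class the numbers $|\mathfrak S_n(\Pi)|$ satisfy a computable linear recurrence, so our computation has to be carried out by the fixed points.

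Section 2 contains the positive results. They adapt a method of Braunfeld [6], and they show that the questions about $\operatorname{fix}$ and $\operatorname{pix}$ raised in [8] are decidable for patterns of any length when the number of peaks is bounded. Section 3 contains the main construction and ends with open problems.

## 2. Counting desarrangements in tame classes

### 2.1. Grids

To *inflate* an entry of a permutation by a permutation $\beta$ is to replace it with a copy of $\beta$ on consecutive positions and consecutive values. We call this copy a *block*. The *direct sum* $\alpha\oplus\beta$ is obtained by inflating the two entries of $12$ by $\alpha$ and $\beta$.

A *grid* $G$ consists of a size $m$, a *block length* $b$, and a direction, forward or backward, for each of $m$ columns and $m$ rows. The *cell* $(i,j)$, in column $i$ and row $j$, is the open square $(i-1,i)\times(j-1,j)$. A *letter* is a triple $(i,j,\beta)$, where $(i,j)$ is a cell and $\beta$ is a permutation with $1\le|\beta|\le b$.

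A word of $n$ letters determines a permutation as follows. If the $h$th letter is $(i,j,\beta)$, put a point in cell $(i,j)$. Its horizontal coordinate is at distance $h/(n+1)$ from the left side of the cell if column $i$ is forward, and from the right side otherwise. Its vertical coordinate is at the same distance from the bottom if row $j$ is forward, and from the top otherwise. Then inflate the point by $\beta$. For example, if $m=2$ and all directions are forward, then
$$(1,2,1)\,(2,2,1)\,(1,1,21)\,(2,1,1)\quad\text{gives}\quad 42153.$$
Two letters *commute* if they share neither a column nor a row. Exchanging adjacent commuting letters changes neither the permutation nor the cell of any entry.

The permutations obtained from all words form a class $\mathcal T(G)$. It is the inflation of a geometric grid class [1] by the permutations of length at most $b$. We call a class *tame* if it lies in some $\mathcal T(G)$. We use the following consequence of results of Albert, Ruškuc and Vatter.

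**Theorem 2.1** ([3]). *Every tame class is well-quasi-ordered, equals $\mathfrak S(\Pi)$ for a finite set $\Pi$, and has a rational generating function.*

### 2.2. Rationality

Let $\operatorname{des}$ count descents. Let $\operatorname{pk}$, $\operatorname{val}$, $\operatorname{dasc}$ and $\operatorname{ddes}$ count the positions $1<i<n$ at which $\pi_{i-1}\pi_i\pi_{i+1}$ goes up-down, down-up, up-up and down-down, respectively. Positions of the first kind are *peaks*.

**Theorem 2.2.** *For a grid $G$ and a finite set $\Pi$, the generating function of $\mathcal T(G)\cap\mathfrak S(\Pi)$ by length, $\operatorname{pix}$, $\operatorname{des}$, $\operatorname{pk}$, $\operatorname{val}$, $\operatorname{dasc}$ and $\operatorname{ddes}$ is rational, and is computable from $G$ and $\Pi$.*

*Proof.* We add blocks to Braunfeld's argument [6, Sections 3 and 4]. Replace each letter $(i,j,\beta)$ by the symbols $(i,j,\beta,1),\dots,(i,j,\beta,|\beta|)$, so that symbols correspond to entries. The orders of the entries by position and by value are first-order definable in the resulting word. Hence every monadic second-order (MSO) property of these two orders is an MSO property of the word.

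Label each entry by its symbol. A labeling of a permutation comes from a word exactly when the following hold.

1. From left to right, the labels split into strings $(i,j,\beta,1),\dots,(i,j,\beta,|\beta|)$, each labeling a block equal to $\beta$.
2. Column labels weakly increase from left to right, and row labels from bottom to top.
3. Draw an arc from one block to another when they share a column or row and the first precedes the second in its direction. This digraph is acyclic.

Indeed, the words giving the labeled permutation are the linear extensions of this digraph, and they form one commutation class. All three conditions are expressible in MSO. So is the condition that a labeling be the lexicographically least one satisfying them. The words that are lexicographically least in their commutation classes form a computable regular language [4]. By Büchi's theorem [9], we can therefore compute a regular language in length-preserving bijection with $\mathcal T(G)\cap\mathfrak S(\Pi)$.

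Each of the six statistics counts the entries that satisfy an MSO formula. For instance, an entry is a pixed point if it belongs to an increasing prefix whose complement is a desarrangement. Annotate each symbol with the six truth values. The annotated language is still regular, and the transfer-matrix method applied to a deterministic automaton gives the result. ∎

### 2.3. Classes with boundedly many peaks

Fixed points can also be handled when one row or one column suffices. Each of the nine classes in the conjecture of [8] satisfies the hypothesis below for some $k$.

**Theorem 2.3.** *Let $\Pi$ be finite. Suppose that $\operatorname{pk}(\pi)\le k$ for all $\pi\in\mathfrak S(\Pi)$, or that $\operatorname{pk}(\pi^{-1})\le k$ for all $\pi\in\mathfrak S(\Pi)$. Then $\sum_n\tilde d_n(\Pi)x^n$ is D-finite. Given $k$ and $\Pi$, one can decide*

*(a) whether $d_n(\Pi)=\tilde d_n(\Pi)$ for all $n$;*

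*(b) whether $\operatorname{fix}$ and $\operatorname{pix}$ are equidistributed over $\mathfrak S_n(\Pi)$ for all $n$;*

*(c) whether $\tilde d_n(\Pi)=\tilde d_n(\Pi')$ for all $n$, for a second set $\Pi'$ satisfying the hypothesis.*

*Proof.* We use *multiple binomial sums*. These are the multi-indexed sequences built from binomial coefficients, geometric sequences and Kronecker deltas by sums, products, affine changes of indices and partial summation. They include the indicators of linear inequalities and, by the multinomial theorem, the coefficients of rational power series. Bostan, Lairez and Salvy [5] proved that their equality is decidable, and that those with one index have D-finite generating functions.

A permutation with at most $k$ peaks is a concatenation of $2k+2$ possibly empty sequences that alternately decrease and increase. So $\mathfrak S(\Pi)$ is obtained from one row, or one column, of a grid with $b=1$. By Theorem 2.2, the distribution of $\operatorname{pix}$ is a multiple binomial sum. It remains to show the same, effectively, for $\operatorname{fix}$.

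Since $\operatorname{fix}(\pi)=\operatorname{fix}(\pi^{-1})$, we may assume that one forward column is used. The proof of Theorem 2.2, restricted to that column, gives a regular language in bijection with the class, in which the $i$th letter records the row of $\pi_i$. Given that letter, the displacement of $\pi_i$ is an affine function of the numbers of occurrences of the letters before and after position $i$.

From one occurrence of a letter to the next, the position increases by at least $1$ and the value changes by $\pm1$. Hence the displacement weakly decreases. Annotate each letter with a guess, $+$, $0$ or $-$, for the sign of its displacement. All guesses are correct if and only if they are correct at the first and last occurrence of each annotated letter.

There are boundedly many such occurrences. Treat separately each possible order in which they appear, cut the word just before and just after each of them, and index every letter by the piece that contains it. In each case we obtain a regular language. Correctness of the guesses is now a system of linear equations and inequalities in the letter counts, and the length and the number of fixed points are linear in these counts. The number of words with given letter counts is a coefficient of a computable rational series. Summing over the letter counts, each between $0$ and $n$, gives a multiple binomial sum. ∎

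## 3. Counting derangements in tame classes

We now turn to our main results.

**Theorem 3.1.** *Let $H$ be a recursively enumerable set of nonnegative integers. There are a grid $G$ of block length $3$ and a computable sequence of pairs of finite pattern sets $(\Pi_N^+,\Pi_N^-)_{N\ge0}$, with $\mathfrak S(\Pi_N^\pm)\subseteq\mathcal T(G)$, such that the following hold.*

*(a) For every $N$, some bijection $\mathfrak S(\Pi_N^+)\to\mathfrak S(\Pi_N^-)$ preserves length and descent set.*

*(b) If $N\notin H$, then $\operatorname{fix}$ has the same distribution over $\mathfrak S_n(\Pi_N^+)$ as over $\mathfrak S_n(\Pi_N^-)$, for all $n$.*

*(c) If $N\in H$, then $\tilde d_n(\Pi_N^+)\ne\tilde d_n(\Pi_N^-)$ for some $n$.*

*In particular, for one fixed grid $G$, it is undecidable whether two subclasses of $\mathcal T(G)$, given by finite pattern sets, have equally many derangements of every length. It is also undecidable whether they have the same distribution of $\operatorname{fix}$ in every length.*

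A power series is *differentially transcendental* if it satisfies no nontrivial polynomial equation in $x$, itself and its derivatives.

**Theorem 3.2.** *There is a finite set $\Pi$ such that $\mathfrak S(\Pi)$ is tame and $\sum_n\tilde d_n(\Pi)x^n$ is differentially transcendental. For this set, $\sum_n|\mathfrak S_n(\Pi)|x^n$ and $\sum_n d_n(\Pi)x^n$ are rational.*

The starting point is that, as a word is read, the displacement in a diagonal cell behaves like a counter, and a fixed point occurs when the counter is zero. The obstacle is that a class is closed under deleting entries. We cannot force a test to be made, or force several counters to change together. We therefore allow all words and arrange for the unwanted ones to cancel.

Sections 3.1 and 3.2 produce this cancellation using cube roots of unity. Section 3.3 replaces the roots of unity by an integer combination of counts. Sections 3.4 and 3.5 express that combination as the difference between two classes.

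Throughout, $\omega$ is a primitive cube root of unity, and $[\![P]\!]$ is $1$ or $0$ according as the statement $P$ is true or false. For a set $Y$ of permutations, let
$$F(Y)=\sum_{\pi\in Y}x^{|\pi|}t^{\operatorname{fix}(\pi)}.$$

### 3.1. Counter machines

A *counter machine* $M$ has finitely many registers and a finite digraph of states, with a start state and a different halting state. The halting state has no outgoing edge. Every other state has either

- one outgoing edge, which may increment or decrement one register, or
- two outgoing edges, which require that a certain register be zero and nonzero, respectively.

The input $N$ is placed in the first register, and the other registers start at zero. Every recursively enumerable set is the set of inputs on which some such machine halts [19].

Fix a machine $M$. We may assume that it clears its registers before halting. By subdividing edges, we may also assume that there are no loops and that any two states are joined by at most one edge, regardless of direction. Let $T(N)$ be the number of steps taken on input $N$, if $M$ halts.

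We simulate $M$ with integer-valued *counters*. Take one counter for each register and one for each state. Give each of these counters $i$ two companions $i^0$ and $i^1$, which will always hold $0$ and $1$. Add one more counter $*$, which will always hold $0$.

Let $\mathbf a$ be the vector that is $1$ at the start state and at all the companions $i^1$, and is $0$ elsewhere. Define $\mathbf a'$ in the same way using the halting state. Number the counters $1,\dots,k$ in the following order: those that vanish in both vectors, beginning with the input register; the halting state; the companions $i^1$; the start state. Then
$$a_1=0\qquad\text{and}\qquad a_{i+1}=a'_i\quad(1\le i<k).\tag{3.1}$$
Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\mathbb Z^k$.

Each edge $e\colon q\to q'$ gives a *rule*. The rule applies when all state counters other than $q$ and $q'$ are zero and the register test on $e$, if any, succeeds. It decrements $q$, increments $q'$, and performs the register operation on $e$, if any. No rule changes a counter that it tests.

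**Lemma 3.3.** *Some sequence of rules leads from $\mathbf a+N\mathbf e_1$ to $\mathbf a'$ if and only if $M$ halts on $N$. This sequence is then unique and has length $T(N)$.*

*Proof.* Suppose that one state counter $p$ holds $1$ and the others hold $0$. The rule for $q\to q'$ can apply only if $p\in\{q,q'\}$. If $p=q$, it performs the next step of $M$. If $p=q'$, it leaves $-1$ in $q$ and $2$ in $q'$. No other edge joins $q$ and $q'$, so from then on only this same rule can apply. Thus $q$ stays negative and $\mathbf a'$ is never reached. ∎

We next write the rules as matrices indexed by $\mathbb Z^k$, with entries in $\mathbb Z[\omega,t][[x]]$. Modulo any power of $x$, all our matrices have finitely many nonzero entries in each row, so their products are defined.

Let $X_i$ have entry $1$ at each position $(\mathbf z,\mathbf z+\mathbf e_i)$ and $0$ elsewhere. Let $B_i$ be the diagonal matrix with entry $1-xt^{[\![z_i=0]\!]}$ at $(\mathbf z,\mathbf z)$. Matrices with different subscripts commute.

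Introduce symbols $c_1,\dots,c_k,r_1,\dots,r_k$, which will become columns and rows. For each symbol $v$ take a variable $\xi_v$. These variables commute and satisfy $\xi_v^2=0$. Put $\xi_S=\prod_{v\in S}\xi_v$ and $\eta_i=\xi_{c_i}\xi_{r_i}$. Define a linear map $\Phi$ by letting $\Phi(\xi_S)$ be the product, over $i\in[k]$, of
$$\begin{cases}B_i,&\text{if }c_i\notin S,\ r_i\notin S,\\ X_i,&\text{if }c_i\notin S,\ r_i\in S,\\ X_i^{-1},&\text{if }c_i\in S,\ r_i\notin S,\\ I,&\text{if }c_i\in S,\ r_i\in S.\end{cases}$$
To the rule for an edge $e$ we associate
$$R_e=\eta_*\prod_{i\text{ decremented}}\xi_{c_i}\prod_{i\text{ incremented}}\xi_{r_i}\prod_{i\text{ required zero}}(\eta_{i^1}-\eta_i)\prod_{i\text{ required nonzero}}(\eta_i-\eta_{i^0}).$$

**Lemma 3.4.** *Let $g=1-\sum_e\lambda_eR_e$, where each $\lambda_e$ is a positive integer times a positive power of $x$. Let $W_N(x,t)$ be the $(\mathbf a+N\mathbf e_1,\mathbf a')$ entry of $\Phi(g)^{-1}$.*

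*(a) If $M$ does not halt on $N$, then $W_N=0$.*

*(b) If $M$ halts on $N$, then $W_N(x,0)$ is a nonzero rational function of degree $O(T(N))$ that vanishes to order at least $T(N)$ at $x=0$.*

Here the degree of a rational function is the larger of the degrees of its numerator and denominator.

*Proof.* Consider the row $\mathbf z$ of $\Phi(R_e)$, where the companions in $\mathbf z$ hold their assigned values. The factors of $R_e$ involve disjoint sets of counters, so they can be evaluated separately. The two kinds of test give $B_i-B_{i^1}$ and $B_{i^0}-B_i$, whose entries at $\mathbf z$ are
$$x(1-t)[\![z_i=0]\!]\qquad\text{and}\qquad x(1-t)[\![z_i\ne0]\!].$$
Thus the row vanishes unless the rule applies to $\mathbf z$. If it does apply, the row has one nonzero entry, in the column indexed by the result. That entry is a product of at most $k$ factors, each equal to $x(1-t)$, $1-x$ or $1-xt$.

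Let $D=(B_1\cdots B_k)^{-1}$, a diagonal matrix. Then
$$\Phi(g)^{-1}=\sum_{n\ge0}D\Big(\sum_e\lambda_e\Phi(R_e)D\Big)^n.$$
So $W_N$ is a sum over the sequences of rules in Lemma 3.3. The sum is empty in case (a). In case (b) it has a single term, made of $T(N)+1$ diagonal entries of $D$ and $T(N)$ nonzero entries of the matrices $\lambda_e\Phi(R_e)$. None of these vanishes at $t=0$, and the bounds follow. ∎

### 3.2. Matchings and signatures

We now show that a polynomial $g$ as in Lemma 3.4 counts weighted matchings in a graph. The idea of combining graphs whose unwanted matchings cancel, and the term "signature", come from Valiant [21]. In our setting the weights must sit on vertices, and only three weights are available.

A *gadget* is a finite simple bipartite graph whose two sides are called *columns* and *rows*. Some of its vertices are *ports*, and no edge joins two ports. Every other vertex is *internal* and has a weight in $\{x,\omega x,\omega^2x\}$. A port $v$ has weight $\xi_v$, with $\xi_v^2=0$ as before. The *signature* of the gadget is
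$$\sum_{\text{matchings }A}(-x)^{|A|}\prod_{v\text{ covered by }A}(\text{weight of }v).$$
We use two operations.

- Gluing gadgets along common ports multiplies their signatures, because $\xi_v^2=0$.
- Making a port $v$ internal, with weight $x$, substitutes $x$ for $\xi_v$ in the squarefree expansion of the signature.

**Lemma 3.5.** *Let $S$ be a set of at least two ports, each designated as a column or a row. There is a monomial $\lambda$, equal to a positive integer times a positive power of $x$, such that $1+\lambda\xi_S$ and $1-\lambda\xi_S$ are both signatures. It can be chosen to depend only on the numbers of columns and rows in $S$.*

*Proof.* First let $S$ consist of a column $c$ and a row $r$. Take an internal row of weight $y$. Join it to $c$ and to three internal columns of weights $y'$, $\omega y'$ and $\omega^2y'$. Join the first of these columns to $r$. Since $1+\omega+\omega^2=0$, the signature is
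$$1-xy\,\xi_c-xy'(1+xyy')\xi_r+x^2yy'\,\xi_c\xi_r,$$
which factors as
$$(1-xy\,\xi_c)\,\big(1-xy'(1+xyy')\xi_r\big)\,\big(1-x^3(yy')^2\xi_c\xi_r\big).$$
Glue three copies, with $(y,y')$ replaced by $(\omega^jy,\omega^{-j}y')$ for $j=0,1,2$. The first factors multiply to $1$, and so do the second factors. What remains is
$$1-3x^3(yy')^2\xi_c\xi_r.$$
The choice $(y,y')=(x,x)$ gives $1-3x^7\xi_c\xi_r$. Gluing the results for $(x,\omega x)$ and $(x,\omega^2x)$ gives $1+3x^7\xi_c\xi_r$.

Next let $S=\{v_1,\dots,v_n\}$. Suppose that $p$ is a new port and that the lemma is known for each pair $\{p,v_i\}$, with monomial $\lambda_i$. For $\varepsilon\in\{\pm1\}^n$, glue gadgets with signatures $1-\varepsilon_i\lambda_i\xi_p\xi_{v_i}$, and then make $p$ internal. The result has signature $1-x\sum_i\varepsilon_i\lambda_i\xi_{v_i}$, whose logarithm is
$$-\sum_{\emptyset\ne J\subseteq[n]}(|J|-1)!\prod_{i\in J}x\varepsilon_i\lambda_i\xi_{v_i}.$$
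Fix $\delta=\pm1$, and glue these gadgets along $S$ for all $\varepsilon$ with $\varepsilon_1\cdots\varepsilon_n=\delta$. The logarithms add. The terms for a proper subset $J$ cancel, as we see by changing one sign inside $J$ and one outside. So the signature is
$$1-\delta\,2^{n-1}(n-1)!\,x^n\lambda_1\cdots\lambda_n\,\xi_S.$$

Apply this first to two ports on the same side, with $p$ on the other side. The lemma is then known for all pairs. Apply it again to any larger $S$, with $p$ a row. ∎

**Proposition 3.6.** *There is a gadget $\Gamma$, whose ports are the columns $c_1,\dots,c_k$ and the rows $r_1,\dots,r_k$, with a signature $g$ of the form in Lemma 3.4.*

*Proof.* Each $R_e$ is a sum of terms $\pm\xi_S$, and all these sets $S$ have the same numbers of columns and of rows. Let $\lambda_e$ be the monomial that Lemma 3.5 assigns to them. Glue gadgets with signatures $1\mp\lambda_e\xi_S$, one for each term of each $R_e$, and add any unused ports as isolated vertices. Every term contains $\eta_*$, so the product of any two terms is zero. The signature is therefore $1-\sum_e\lambda_eR_e$. ∎

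We fix this $\Gamma$, its signature $g$, and the corresponding series $W_N$.

### 3.3. From matchings to gridded permutations

Number the internal vertices of $\Gamma$ as $k+1,\dots,m-1$. Take the grid of size $m$ and block length $3$ with all directions forward. Identify $c_i$ with column $i$ and $r_i$ with row $i$. Identify an internal vertex $v$ with column $v$ or row $v$, according to its side. Each edge of $\Gamma$ is then a cell off the diagonal. We use three kinds of cells.

- The *main cells* are the edges of $\Gamma$ and the diagonal cells $(1,1),\dots,(k,k)$.
- The *input cell* is $(m,1)$.
- The *wire* of an internal vertex $v$ is the cell $(m,v)$ if $v$ is a column, and the cell $(v,m)$ if $v$ is a row.

A wire shares no row or column with a main cell. In the main cells and the input cell, we allow only the block $1$. In the wire of $v$, we allow only the block $1$ if $v$ has weight $x$, and we allow the blocks $1,21,231,312$ otherwise.

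Consider the words that consist of some number $N$ of input letters, then any word $u$ in the main cells, then any word in each wire, taking the wires in order. A *configuration* is the permutation given by such a word, together with the cell of each entry. Deleting an entry from a configuration gives a configuration, since deleting an entry from an allowed block gives a direct sum of allowed blocks.

A configuration records the order of the letters in each row and column, and these orders determine $u$ exactly up to commutation. The allowed blocks are not direct sums of shorter permutations, so each wire word can also be recovered. Hence configurations correspond bijectively to choices of $N$, of a commutation class $[u]$, and of the wire words.

For $0\le j<m$, the $j$th *offset* of a configuration $\kappa$ is
$$o_j(\kappa)=\#\{\text{entries in rows }1,\dots,j\}-\#\{\text{entries in columns }1,\dots,j\}.$$
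Thus $o_0(\kappa)=0$. An entry in cell $(i,i)$ has displacement
$$o_{i-1}(\kappa)+\#\{\text{earlier entries in row }i\}-\#\{\text{earlier entries in column }i\},\tag{3.2}$$
where "earlier" refers to the word.

For $\mathbf o=(o_1,\dots,o_{m-1})\in\mathbb Z^{m-1}$, let $C_{\mathbf o,N}(x,t)$ count the configurations with offset vector $\mathbf o$ and $N$ input entries. Here $x$ marks the length and $t$ marks the fixed points that lie in diagonal cells.

**Proposition 3.7.** *There are a finite set $O\subseteq\mathbb Z^{m-1}$ and polynomials $p_{\mathbf o}\in\mathbb Z[x]$ such that, for all $N\ge0$,*
$$\sum_{\mathbf o\in O}p_{\mathbf o}(x)\,C_{\mathbf o,N}(x,t)=x^NW_N(x,t).$$

*Proof.* Let the internal vertex $v$ have weight $\zeta_vx$, and let $L_v(y)$ count its wire words by number of entries. If $\zeta_v=1$, then $L_v=1/(1-y)$, and we put $P_v=1$. Otherwise
$$L_v=\frac1{1-y-y^2-2y^3}=\frac1{(1-2y)(1-\omega y)(1-\omega^2y)},$$
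and we put $P_v=(1-2y)(1-\zeta_v^2y)$. In both cases $P_vL_v=1/(1-\zeta_vy)$. Writing $P_v=\sum_{j=0}^2P_{v,j}y^j$, we obtain, for every $n\ge0$,
$$\sum_{j=0}^2P_{v,j}x^j\cdot x^{n-j}[y^{n-j}]L_v=(\zeta_vx)^n.\tag{3.3}$$

Given $\mathbf j=(j_v)$ with each $j_v\in\{0,1,2\}$, impose two conditions on a configuration:

- $o_i=a_i'$ for $1\le i\le k$;
- for each internal vertex $v$, its wire has $j_v$ fewer entries than the column or row identified with $v$.

The second condition says that $o_v-o_{v-1}$ is $-j_v$ if $v$ is a column and $j_v$ if $v$ is a row. So together the conditions specify exactly one offset vector $\mathbf o(\mathbf j)$.

Read the main word $u$ as a walk in $\mathbb Z^k$ starting at $\mathbf a+N\mathbf e_1$. A letter in row $i\le k$ adds $\mathbf e_i$, and a letter in column $i\le k$ subtracts $\mathbf e_i$. By (3.1), the first condition says precisely that the walk ends at $\mathbf a'$. In that case $o_{i-1}=a_i$. Then (3.2) shows that an entry in cell $(i,i)$ is a fixed point exactly when the current $i$th coordinate is zero.

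Assign a matrix $\Theta$ to each main cell as follows. To $(i,i)$ assign $I-B_i$. To an edge of $\Gamma$ assign the product of $xI$, the weights of its internal endpoints, a factor $X_i$ if it has endpoint $r_i$, and a factor $X_i^{-1}$ if it has endpoint $c_i$. Commuting letters receive commuting matrices, so $\Theta$ extends multiplicatively to commutation classes. Summing over the wire words with (3.3) gives
$$\sum_{\mathbf j}\Big(\prod_vP_{v,j_v}x^{j_v}\Big)C_{\mathbf o(\mathbf j),N}=x^N\Big(\sum_{[u]}\Theta(u)\Big)_{\mathbf a+N\mathbf e_1,\ \mathbf a'}.\tag{3.4}$$

By the Cartier–Foata formula [10],
$$\sum_{[u]}\Theta(u)=\Big(\sum_A(-1)^{|A|}\prod_{e\in A}\Theta(e)\Big)^{-1},$$
where $A$ ranges over sets of pairwise commuting main cells. Such a set consists of a matching of $\Gamma$ and any set of diagonal cells $(i,i)$ for which the matching covers neither $c_i$ nor $r_i$. Summing over the diagonal cells contributes $I-(I-B_i)=B_i$ for each such $i$. The sum over $A$ is therefore $\Phi(g)$, and the right side of (3.4) is $x^NW_N$.

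The series $C_{\mathbf o,N}$ and $W_N$ have integer coefficients. To finish, expand (3.4) in the basis $1,\omega$ of $\mathbb Z[\omega]$ and take the coefficient of $1$. ∎

### 3.4. Frames

Pattern avoidance cannot prescribe the offsets of a configuration, and a permutation does not come with a gridding. We solve both problems by inserting fixed blocks at the corners of the grid along the diagonal.

Choose an integer $K$ larger than $|o_j|$ for all $\mathbf o\in O$ and all $j$. Let $\mu(\gamma,d)$ be the number of entries of $\gamma$ with displacement $d$.

**Lemma 3.8.** *For each integer $d_0$ with $|d_0|<K$, there are four permutations $\gamma$ of length $12K$, each with a sign, such that*
$$\sum_\gamma\pm\,t^{\mu(\gamma,d)}=(1-t)^2[\![d=d_0]\!]\qquad\text{for all }d\in\mathbb Z.$$

*Proof.* For $i=1,2$, let
$$\alpha_i=(3iK+1)(3iK+2)\cdots(4iK)\,1\,2\cdots(3iK).$$
Its displacements are $3iK$ and $-iK$. Obtain $\alpha_i'$ by exchanging the entry in position $K$ with the entry of value $K+d_0$. These two positions now have displacements $d_0$ and $2iK-d_0$. Hence $\mu(\alpha_i,d)=\mu(\alpha_i',d)$ unless
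$$d\in\{d_0,\ 2iK-d_0,\ 3iK,\ -iK\}.$$
These sets for $i=1$ and $i=2$ meet only in $d_0$, and $\mu(\alpha_i,d_0)=0$ while $\mu(\alpha_i',d_0)=1$. Therefore
$$\prod_{i=1}^2\big(t^{\mu(\alpha_i,d)}-t^{\mu(\alpha_i',d)}\big)=(1-t)^2[\![d=d_0]\!].$$
Expand the product. The four permutations are $\alpha_1\oplus\alpha_2$ and $\alpha_1'\oplus\alpha_2'$ with sign $+$, and $\alpha_1'\oplus\alpha_2$ and $\alpha_1\oplus\alpha_2'$ with sign $-$. ∎

Write each $p_{\mathbf o}$ as a sum of terms $\pm x^h$, with repetitions. List all the ways to choose

- a vector $\mathbf o\in O$,
- one of the terms $\pm x^h$ of $p_{\mathbf o}$, and
- for each $1\le j<m$, one of the four permutations $\gamma_j$ of Lemma 3.8 for $d_0=-o_j$.

Number these choices $s=1,2,\dots$. Let $h_s$ be the chosen exponent and $\varepsilon_s$ the product of all the chosen signs.

We attach to the choices pairwise incomparable derangements $\tau_s$ of lengths $\ell+h_s$, for a constant $\ell$. To construct them, let $\theta_n=23\cdots n1$ and $n_s=(2+\max_ih_i)s$. Put $\ell=2+\max_sn_s$ and
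$$\tau_s=\theta_{n_s}\oplus\theta_{\ell+h_s-n_s}.$$
Each $\theta_n$ avoids $2143$ and is not a direct sum of shorter permutations. So an occurrence of $\tau_s$ in $\tau_{s'}$ must send the first summand into the first and the second into the second. The length of the first summand strictly increases with $s$, and that of the second strictly decreases. Hence $s=s'$.

The choice $s$ gives two *frames* $\boldsymbol\gamma=(\gamma_0,\gamma_1,\dots,\gamma_{m-1})$:
$$\gamma_0=312\oplus\tau_s\ \text{ with sign }\varepsilon_s,\qquad\qquad\gamma_0=213\oplus\tau_s\ \text{ with sign }-\varepsilon_s.$$
Write $\operatorname{sgn}\boldsymbol\gamma$ for the sign of a frame. For any two frames,
$$\gamma_0\le\gamma_0'\quad\text{implies}\quad\boldsymbol\gamma=\boldsymbol\gamma'.\tag{3.5}$$
Indeed, an occurrence of $\gamma_0$ in $\gamma_0'$ sends the entries after the third to entries after the third. So $\tau_s\le\tau_{s'}$ and $s=s'$. The two permutations then have equal length, and are equal.

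We need one more permutation, which will mark the location of each $\gamma_j$. Choose a multiple $n$ of $3$ that exceeds $m^2+1$ and the length of every permutation in every frame. Let
$$\rho_0=n,\ 2n,\ n-1,\ 2n-1,\ \dots,\ 1,\ n+1.$$
It has a decreasing subsequence of length $n$. It is a derangement, since a fixed point would require $3i=n+2$ or $3i=2n+1$. It is also *simple*, meaning that it has no blocks other than single entries and the whole permutation. To see this, note that a block with two adjacent entries contains the values $n$ and $n+1$, which are the first and last entries.

Obtain $\rho$ by inflating each entry of $\rho_0$ by $12\cdots K$. All displacements of $\rho$ are nonzero multiples of $K$.

For a configuration $\kappa$ and a frame $\boldsymbol\gamma$, define a permutation $\pi(\kappa,\boldsymbol\gamma)$ as follows. Draw $\kappa$ in the grid, add the points $(j,j)$ for $0\le j<m$, and inflate $(j,j)$ by
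$$\rho\oplus\gamma_j\oplus\rho.$$
We call this block the $j$th *corner*. We also use the following notation.

- $\mathcal C$ is the class of permutations contained in some $\pi(\kappa,\boldsymbol\gamma)$.
- $Y_{\boldsymbol\gamma,N}$ is the set of all $\pi(\kappa,\boldsymbol\gamma)$ for which $\kappa$ has exactly $N$ input entries.
- $\sigma_{\boldsymbol\gamma,N}$ is $\pi(\kappa,\boldsymbol\gamma)$ for the configuration $\kappa$ with $N$ input entries and no others.

**Lemma 3.9.**

*(a) The class $\mathcal C$ lies in $\mathcal T(G)$ for a grid $G$ of block length $3$.*

*(b) The map $(\kappa,\boldsymbol\gamma)\mapsto\pi(\kappa,\boldsymbol\gamma)$ is injective.*

*(c) A permutation in $\mathcal C$ contains $\sigma_{\boldsymbol\gamma,N}$ if and only if it lies in $Y_{\boldsymbol\gamma,N'}$ for some $N'\ge N$.*

*Proof.* There are finitely many frames. For (a), insert enough new columns and rows at each point $(j,j)$ to give every entry of a corner its own column and row.

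We claim that the $2m$ copies of $\rho$ in the corners are the only occurrences of $\rho$ in $\pi(\kappa,\boldsymbol\gamma)$. Regard $\pi(\kappa,\boldsymbol\gamma)$ as an inflation whose blocks are the blocks of $\kappa$, the $\gamma_j$, and these copies of $\rho$. The permutation being inflated is a union of at most $m^2+1$ increasing sequences, one for each cell and one for the corners.

Since $\rho_0$ is simple, an occurrence of it either meets every block at most once or lies in one block. The first is impossible, because $\rho_0$ has a decreasing subsequence of length greater than $m^2+1$. In the second case the block must be a copy of $\rho$, since the other blocks are too short. Any two entries of $\rho$ that come from different entries of $\rho_0$ lie in a common occurrence of $\rho_0$. So an occurrence of $\rho$ lies within a single copy, which proves the claim.

The claim lets us locate the corners in $\pi(\kappa,\boldsymbol\gamma)$. They determine $\boldsymbol\gamma$ and the cell of every other entry. This proves (b).

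The "if" part of (c) follows by deleting entries of $\kappa$. Conversely, suppose that
$$\sigma_{\boldsymbol\gamma,N}\le\pi\le\pi(\kappa,\boldsymbol\gamma').$$
By the claim, the resulting occurrence of $\sigma_{\boldsymbol\gamma,N}$ in $\pi(\kappa,\boldsymbol\gamma')$ sends the $2m$ copies of $\rho$ onto the $2m$ copies of $\rho$, in order. Hence $\gamma_0\le\gamma_0'$, and $\boldsymbol\gamma=\boldsymbol\gamma'$ by (3.5). The occurrence therefore consists of all entries of all corners, together with $N$ entries of the input cell. Thus $\pi$ arises from $\pi(\kappa,\boldsymbol\gamma)$ by deleting only entries of $\kappa$ and keeping at least $N$ input entries. Configurations are closed under deletion, so (c) follows. ∎

**Proposition 3.10.** *There is a constant $c$ such that, for all $N\ge0$,*
$$\sum_{\boldsymbol\gamma}\operatorname{sgn}\boldsymbol\gamma\cdot F(Y_{\boldsymbol\gamma,N})=x^{c+N}(1-t)^{2m-1}W_N(x,t).$$

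*Proof.* Fix a configuration $\kappa$, a vector $\mathbf o\in O$ and a term $\pm x^h$ of $p_{\mathbf o}$. Consider the $2\cdot4^{m-1}$ frames that arise from this vector and term. The length of each corner is the same in all of them. So the permutations $\pi(\kappa,\boldsymbol\gamma)$ all have length $|\kappa|+h+c$, where
$$c=2m|\rho|+12K(m-1)+\ell+3,$$
and each entry outside the $\gamma_j$ has the same displacement in all of them.

An entry with displacement $d$ within the $j$th corner has displacement $d+o_j(\kappa)$ in $\pi(\kappa,\boldsymbol\gamma)$. By Lemma 3.8, the signed sum over the four choices of $\gamma_j$ therefore contributes the factor
$$(1-t)^2[\![o_j(\kappa)=o_j]\!]\qquad(1\le j<m).$$
The signed sum over the two choices of $\gamma_0$ contributes $1-t$, because $312$ and $\tau_s$ are derangements and $213$ has one fixed point. In particular, the total is zero unless $\kappa$ has offset vector $\mathbf o$.

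Suppose that it does. No entry of a copy of $\rho$ is fixed, since $|o_j|<K$. An entry in a cell $(i,j)$ with $i<j$ lies above and to the left of the $i$th corner. That corner has length at least $K$, so the displacement of the entry exceeds $o_i+K>0$. Similarly, entries in cells with $i>j$ have negative displacement. Entries in diagonal cells have the same displacement as in $\kappa$.

Now sum over $\kappa$, using Lemma 3.9(b). We obtain $\pm x^{h+c}(1-t)^{2m-1}C_{\mathbf o,N}$. Summing over the terms and over $\mathbf o$, and applying Proposition 3.7, completes the proof. ∎

### 3.5. Undecidability

*Proof of Theorem 3.1.* Apply the construction to a machine that halts exactly on $H$. By Lemma 3.9(a) and Theorem 2.1, we have $\mathcal C=\mathfrak S(\Pi_0)$ for a finite set $\Pi_0$. Define
$$\Pi_N^\pm=\Pi_0\ \cup\ \{\sigma_{\boldsymbol\gamma,N+1}:\operatorname{sgn}\boldsymbol\gamma=\pm1\}\ \cup\ \{\sigma_{\boldsymbol\gamma,N}:\operatorname{sgn}\boldsymbol\gamma=\mp1\}.$$
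The set $\Pi_0$, the frames and $\rho$ are finite data that do not depend on $N$. Hence these sets are computable from $N$.

Let $\mathcal C_N$ consist of the permutations in $\mathcal C$ that avoid $\sigma_{\boldsymbol\gamma,N}$ for every frame $\boldsymbol\gamma$. By Lemma 3.9(b) and (c),
$$\mathfrak S(\Pi_N^\pm)=\mathcal C_N\ \sqcup\bigsqcup_{\operatorname{sgn}\boldsymbol\gamma=\pm1}Y_{\boldsymbol\gamma,N}.\tag{3.6}$$

For (a), use the identity on $\mathcal C_N$. On the remaining permutations, exchange the summands $312$ and $213$ of $\gamma_0$. This reverses the sign of the frame. It preserves the descent set, because both blocks have descent set $\{1\}$.

By (3.6) and Proposition 3.10,
$$F(\mathfrak S(\Pi_N^+))-F(\mathfrak S(\Pi_N^-))=x^{c+N}(1-t)^{2m-1}W_N(x,t).$$
By Lemma 3.4, the right side is zero if $N\notin H$, and is nonzero at $t=0$ if $N\in H$. This proves (b) and (c). The final assertions follow by taking $H$ to be nonrecursive. ∎

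### 3.6. Differential transcendence

We apply the construction to a machine with rapidly growing running time. The resulting series is approximated too well by rational functions to satisfy an algebraic differential equation. This last step is Kolchin's analogue of Liouville's theorem [17], and we include the short argument.

*Proof of Theorem 3.2.* Let $E_0=1$ and $E_{N+1}=2^{E_N}$. Take a machine that, on input $N$, computes $E_N$ by repeated doubling, clears its registers and halts. Then $T(N)\ge E_N$ and $T(N)=O(E_N)$.

Let $\mathcal C^\pm$ consist of the permutations in $\mathcal C$ that avoid $\sigma_{\boldsymbol\gamma,0}$ for all frames of sign $\mp1$. Both classes are tame. By Lemma 3.9 and Proposition 3.10, the difference of their derangement generating functions is
$$f(x)=\sum_{N\ge0}x^{c+N}W_N(x,0).$$
Differentially algebraic series are closed under subtraction. So it suffices to prove that $f$ is differentially transcendental. One of $\mathcal C^+$ and $\mathcal C^-$ then has the required property, and Theorems 2.1 and 2.2 give the remaining assertions.

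Let $f_N$ be the sum of the terms of $f$ with index at most $N$, and write $\operatorname{ord}$ for the order of vanishing at $x=0$. By Lemma 3.4, $f_N$ is rational of degree $O(E_N)$, and
$$\nu_N:=\operatorname{ord}(f_N-f)\ge E_{N+1}.$$
The term with index $N+1$ is nonzero and has order $O(E_{N+1})$, whereas all later terms have order at least $E_{N+2}$. So $\nu_N$ is finite for large $N$.

Suppose that $Q(x,f,f',\dots,f^{(r)})=0$, where $Q(x,y_0,\dots,y_r)$ is a nonzero polynomial of least total degree in the $y_i$. Let $Q_i$ be the series obtained by evaluating $\partial Q/\partial y_i$ at $f$ and its derivatives. By minimality, not all $Q_i$ vanish. Put $c_0=\min_i(\operatorname{ord}Q_i-i)$.

If $h$ is a series of large order $\nu$, then
$$Q\big(x,f+h,\dots,(f+h)^{(r)}\big)=\sum_iQ_ih^{(i)}+O\big(x^{2(\nu-r)}\big).$$
In the sum, the coefficient of $x^{\nu+c_0}$ is the leading coefficient of $h$ times a fixed nontrivial linear combination of the polynomials $\nu(\nu-1)\cdots(\nu-i+1)$. It is nonzero for all large $\nu$. Hence the left side has order exactly $\nu+c_0$.

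Take $h=f_N-f$ with $N$ large. Then $Q(x,f_N,\dots,f_N^{(r)})$ is a nonzero rational function of degree $O(E_N)$ and of order at least $E_{N+1}+c_0$. The order of a nonzero rational function cannot exceed its degree, so this is a contradiction. ∎

### 3.7. Open problems

Theorem 3.1 compares the derangements of two classes. It does not settle the problem of comparing derangements with desarrangements inside one class, which Theorem 2.3 solves only under a bound on the number of peaks.

**Problem 3.11.** *Given a grid $G$ and a finite set $\Pi$ with $\mathfrak S(\Pi)\subseteq\mathcal T(G)$, is it decidable whether $d_n(\Pi)=\tilde d_n(\Pi)$ for all $n$?*

Our construction uses the blocks $21$, $231$ and $312$ only in the wires, where they supply the cube roots of unity. We do not know whether they can be avoided.

**Problem 3.12.** *Does Theorem 3.1 hold with block length $1$, that is, inside a geometric grid class?*
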